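# Subgradient Selections Need Not Determine Convex Functions in Infinite Dimensions: Principal Sections and Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximations of a multi-valued maximal monotone operator are often required to reproduce only one element of each value, that is, a section. We show that a section need not determine the operator, even if the domain is known and the operator is a subdifferential. On every infinite-dimensional Banach space there are two proper, lower semicontinuous convex functions with different minimizers whose subdifferentials have the same domain and intersect at each of its points. On $\ell^2$ there is a sequence of such functions, any finitely many of which share a section, whose proximal mappings approximate every proximal mapping pointwise.

We also determine how far the classical theorem on the minimal section $\mathcal Q^0$ extends in Hilbert spaces. For non-decreasing $\varphi\ge0$, the bound $\|\mathcal Sx-\mathcal Q^0x\|\le\varphi(\|\mathcal Q^0x\|)$ always forces a section $\mathcal S$ to be principal if and only if $\int_1^\infty\varphi(r)^2r^{-3}\,dr<\infty$. Both results are applied to the proximal auxiliary problem method.

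**Key words:** Auxiliary problem principle; Integration of subdifferentials; Maximal monotone operators; Principal sections; Proximal point methods; Variational inequalities

**AMS subject classification:** 47H05, 49J40, 49J52, 65K15, 90C25.

## 1. Introduction

Cohen's *auxiliary problem principle* [6] replaces a variational inequality by a sequence of simpler ones. Kaplan and Tichatschke [8] combined it with proximal regularization and with an approximation of the operator. They consider, in a Hilbert space $X$, the problem

$$(P)\qquad \text{find } x^*\in K,\ q^*\in\mathcal Q(x^*):\quad \langle\mathcal F(x^*)+q^*,x-x^*\rangle\ge0\quad\forall x\in K,$$

where $K$ is closed and convex, $\mathcal F$ is single-valued and $\mathcal Q$ is maximal monotone. Their *proximal auxiliary problem method* (PAP-method) computes $x^{k+1}\in K$ from

$$(P^k)\qquad \langle\mathcal F(x^k)+\mathcal Q^k(x^{k+1})+\Omega^k(x^{k+1})-\Omega^k(x^k),x-x^{k+1}\rangle\ge0\quad\forall x\in K.$$

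Here $\Omega^k$ is an auxiliary operator and $\mathcal Q^k$, $k\ge1$, is single-valued and monotone. The consistency condition in [8, Assumption 2(viii)] asks that for each $w\in D(\mathcal Q)\cap K$ there be points $w^k\in D(\mathcal Q^k)\cap K$ with

$$w^k\to w,\qquad \mathcal Q^k(w^k)\to\mathcal Sw,\tag{1.1}$$

where $\mathcal Sw$ is *some* element of $\mathcal Q(w)$. This condition sees $\mathcal Q$ only through a *section*, a map $\mathcal S:D(\mathcal Q)\to X$ with $\mathcal Sx\in\mathcal Q(x)$ for all $x$. Whether it identifies the problem therefore depends on a basic question: does a section determine a maximal monotone operator?

Several known results suggest that it does, at least if the domain is given.

- The whole subdifferential determines a proper, lower semicontinuous (lsc) convex function up to a constant (Rockafellar [15]).
- The section of minimal norm determines a maximal monotone operator (Crandall and Pazy [7]). It has the stronger property of being *principal*, recalled in Section 2; see Brezis and Pazy [5] and Brezis [4].
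- Among proper lsc convex functions on a Hilbert space that are bounded below, the *norms* of the minimal subgradients already determine the function up to a constant (Pérez-Aros, Salas and Vilches [11]; see [2] for smooth functions).
- In finite dimensions any section suffices; compare Qi [13] and Lemma 3 below.

Convergence in the sense of graphs or of Mosco [1, 10] avoids the question by approximating the whole operator or function. In [8], arbitrary sections are admitted under the assumptions that the domain is convex and the operator is locally hemi-bounded.

The present paper gives the following answers.

- In infinite dimensions, a section and the domain together need not determine the operator, even among subdifferentials. In $\ell^2$, a dense sequence of subdifferentials can have one domain, with a common section for any finitely many of them (Theorem 1). A counterexample exists in every infinite-dimensional Banach space (Corollary 1).
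- The minimal section theorem extends to all sections whose distance from the minimal one satisfies an integral growth condition. This condition is sharp (Theorem 2).
- Principal sections give the conclusion of [8, Lemma 3] without convexity of the domain or hemi-boundedness (Theorem 3). On the other hand, for one fixed strongly monotone problem, schemes satisfying (1.1) can converge in norm to any point of a dense set (Theorem 4).

We know of no earlier example of two different maximal monotone operators with the same domain and a common section. Our construction repeatedly bends a convex hull into unused dimensions. This device is related to Poulsen's construction of a simplex with dense extreme points [12].

Section 2 fixes the setting, Section 3 contains the two main theorems, and Section 4 gives applications. One step of the construction is proved in the Appendix.

## 2. Sections and the proximal auxiliary problem method

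Except in Section 4.3, we work in a real Hilbert space $X$, identified with its dual. The PAP-method is considered under the following conditions, which are not needed in Section 3.

**Assumption 1**

(i) *$\mathcal Q$ is maximal monotone and $K=\overline{D(\mathcal Q)}$;*

(ii) *$y^k\rightharpoonup y$ in $K$ implies $\mathcal F(y^k)\to\mathcal F(y)$;*

(iii) *the operators $\Omega^k$ have a common Lipschitz constant on $K$;*

(iv) *the operators $\mathcal Q^k$ are single-valued, monotone, and consistent with a section $\mathcal S$ of $\mathcal Q$ in the sense of (1.1).*

We add some definitions and comments.

- A pair $(u,p)$ is *related to* $\mathcal S$ if
$$\langle\mathcal Sx-p,x-u\rangle\ge0\quad\forall x\in D(\mathcal Q).\tag{2.1}$$
The section is *principal* if (2.1) and $u\in\overline{D(\mathcal Q)}$ imply $p\in\mathcal Q(u)$. In that case $\mathcal Q$ is the only maximal monotone extension of $\mathcal S$ with domain in $\overline{D(\mathcal Q)}$.
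- Other constraint sets are covered by replacing $\mathcal Q$ with $\mathcal Q+\mathcal N_K$, where $\mathcal N_K$ is the normal cone operator. The sum must be maximal monotone and its domain dense in $K$. Some such density condition is unavoidable. If $\mathcal Q=\mathcal N_C$ for a disc $C\subset K=\mathbb R^2$, then $\mathcal Q^k=0$ satisfies (1.1), although it ignores $C$.

We use the following facts about a maximal monotone operator $\mathcal Q$. The first three can be found in [4, Chap. II].

- The set $\overline{D(\mathcal Q)}$ is convex. If $q_k\in\mathcal Q(x_k)$, $x_k\to x$ and $q_k\rightharpoonup q$, then $q\in\mathcal Q(x)$. Each non-empty value $\mathcal Q(x)$ is closed and convex, and its element $\mathcal Q^0x$ of minimal norm satisfies
$$\langle q,\mathcal Q^0x\rangle\ge\|\mathcal Q^0x\|^2\quad\forall q\in\mathcal Q(x).\tag{2.2}$$
- For $\lambda>0$, the resolvent $J_\lambda=(I+\lambda\mathcal Q)^{-1}$ is non-expansive on $X$. The Yosida approximation $\mathcal Q_\lambda=(I-J_\lambda)/\lambda$ is monotone and Lipschitz continuous, and
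$$\mathcal Q_\lambda u\in\mathcal Q(J_\lambda u),\qquad \mathcal Q_\lambda(x+\lambda q)=q\quad\text{for }q\in\mathcal Q(x).\tag{2.3}$$
If $\mathcal Q=\partial f$ with $f$ proper, lsc and convex, then $\mathcal Q_\lambda$ is a gradient, and we write $\operatorname{prox}_f=J_1$.
- Let $\lambda\downarrow0$. Then $J_\lambda u\to u$ for $u\in\overline{D(\mathcal Q)}$. Moreover, $\mathcal Q_\lambda u\to\mathcal Q^0u$ if $u\in D(\mathcal Q)$, and $\|\mathcal Q_\lambda u\|\to\infty$ otherwise.
- If $\dim X<\infty$, then $D(\mathcal Q)$ contains the relative interior of its closure [9]. If $\operatorname{int}D(\mathcal Q)\ne\emptyset$, then $D(\mathcal Q)$ contains the interior of its closure [14].

## 3. Determination by a section

We first construct different subdifferentials with a common section. Each stage of the construction is described by the following data.

A *configuration of order $n$* consists of a non-empty compact set $D\subset X$, a map $\mathcal S:D\to X$ and, for $j=1,\dots,n$, a bounded function $f_j:D\to\mathbb R$, a bounded set $G_j\subset D\times X$ and a number $c_j\ge0$. We require:

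(C1) $D\cup\mathcal S(D)$ lies in a finite-dimensional subspace;

(C2) $|f_i-f_j|\le c_i+c_j$ on $D$ for all $i,j$;

(C3) there is $m>0$ such that, for all $j$, all $(x,p)\in G_j\cup\operatorname{gph}\mathcal S$ and all $y\in D$,

$$f_j(y)-f_j(x)-\langle p,y-x\rangle\ge m\|y-x\|^2.\tag{3.1}$$

The set $G_j$ will be part of the graph of the $j$-th subdifferential. The map $\mathcal S$ is a provisional common section. It may be unbounded, and it may be changed later.

A configuration, marked by primes, *extends* the given one if its order is at least $n$,

$$D\subset D',\qquad f_j'|_D=f_j,\qquad G_j\subset G_j',\qquad c_j'=c_j\qquad(j\le n),$$

and there is a constant $\theta\ge1$ with

$$1+\|\mathcal S'x\|\le\theta\,(1+\|\mathcal Sx\|)\quad\forall x\in D.\tag{3.2}$$

Finally, a *sample* is a finite family $(z_i,a_i,\alpha_i)\in X\times X\times\mathbb R$, $i=1,\dots,N$, such that

$$\alpha_l\ge\alpha_i+\langle a_i,z_l-z_i\rangle\quad\forall i,l.$$

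LEMMA 1. *Let $\dim X=\infty$, and let a configuration of order $n$, a sample and $\varepsilon>0$ be given. Then there is an extension of order $n+1$ such that $G'_{n+1}$ contains pairs $(x_i,p_i)$ with $\|x_i-z_i\|=\|p_i-a_i\|=\varepsilon$, $i=1,\dots,N$.*

*Proof.* Choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to $D$ and to all $z_i$ and $a_i$. Set

$$x_i=z_i+\varepsilon e_i,\qquad p_i=a_i+\varepsilon e_i,\qquad D'=D\cup\{x_1,\dots,x_N\}.$$

The points $x_i$ are distinct and do not belong to $D$. Let $G_j'=G_j$ for $j\le n$ and $G'_{n+1}=\{(x_i,p_i):i\le N\}$. With a constant $M$, define the new function values by

$$f_j'(x_i)=M\quad(j\le n),\qquad f'_{n+1}(x_i)=\alpha_i,\qquad f'_{n+1}=f_1+M\ \text{ on }D.$$

Call the left-hand side of (3.1) the gap, and consider $(x,p)\in G_j'$ and $y\in D'$. All sets and functions involved are bounded. Hence, for large $M$, the gap is at least $1$ whenever exactly one of $x,y$ lies in $D$. If $x=x_i$ and $y=x_l$ with $l\neq i$, then $j=n+1$ and the gap is

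$$\alpha_l-\alpha_i-\langle a_i,z_l-z_i\rangle+\varepsilon^2\ge\varepsilon^2.$$

Fix such an $M$. For $t\ge\varepsilon^{-1}\operatorname{diam}D'$, put

$$\mathcal S'x=\mathcal Sx-t(1+\|\mathcal Sx\|)\sum_{i=1}^Ne_i\quad(x\in D),\qquad \mathcal S'x_i=te_i.$$

If $x\ne y$ are points of $D'$, not both in $D$, then $\langle\mathcal S'x,y-x\rangle\le-t\varepsilon$. For large $t$, the corresponding gaps are therefore at least $1$ for all $j\le n+1$.

If $x,y\in D$, every gap equals one from the given configuration, because $e_i\perp D$ and $f'_{n+1}-f_1$ is constant on $D$. As $D'$ is bounded, (C3) holds with a sufficiently small $m'>0$. Condition (C2) holds for large $c'_{n+1}$, condition (C1) is clear, and (3.2) holds with $\theta=1+t\sqrt N$. □

The next lemma is the source of maximality.

LEMMA 2. *Let $\dim X=\infty$, and let a configuration of order $n$, an index $j\le n$ and $R>0$ be given. Then there is an extension of order $n$ in which every $p\in X$ with $\|p\|\le R$ is the second component of a pair in $G_j'$.*

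The proof, given in the Appendix, extends $f_j$ to the convex hull of $D$ and lifts the new points along a small parabola in two unused dimensions. Normals to this parabola then supply subgradients common to all $n$ functions.

THEOREM 1. *Let $X$ be a separable, infinite-dimensional Hilbert space. There are a dense set $D\subset X$ and proper lsc convex functions $f_1,f_2,\dots$ on $X$ with the following properties:*

(i) *$D(\partial f_j)=D$ for all $j$, and*
$$\partial f_1(x)\cap\dots\cap\partial f_n(x)\ne\emptyset\quad\text{for all }x\in D\text{ and all }n;$$

(ii) *the functions have compact sublevel sets and a common effective domain, on which each difference $f_i-f_j$ is bounded;*

(iii) *for every proper lsc convex function $f$ on $X$, a subsequence of $\{\operatorname{prox}_{f_j}\}$ converges pointwise in norm to $\operatorname{prox}_f$.*

*Proof. Construction.* The samples of a given length form a separable metric space. Choose a countable dense subset for each length, and let $\sigma_2,\sigma_3,\dots$ be a sequence in which every chosen sample occurs infinitely often.

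Stage $1$ is the configuration with $D_1=\{0\}$, $\mathcal S_1(0)=0$, $f_1=0$, $G_1=\emptyset$ and $c_1=0$. Stage $n\ge2$ is obtained from stage $n-1$ in three steps.

1. Apply Lemma 1 to $\sigma_n$ with $\varepsilon=1/n$.
2. Apply Lemma 2 with $R=n$ successively for $j=1,\dots,n$. Denote the resulting set and map by $D_n$ and $\mathcal S_n$. Let $\theta_n\ge1$ be a constant for which (3.2) holds between $\mathcal S_{n-1}$ and $\mathcal S_n$.
3. Add to each of $G_1,\dots,G_n$ all pairs $(x,\mathcal S_nx)$ with $x\in D_n$ and $\|\mathcal S_nx\|\le n\theta_2\cdots\theta_n$.

The third step preserves (C3) and the boundedness of the sets $G_j$.

Let $D=\bigcup_nD_n$. From now on, $G_j$ denotes the union of the $j$-th sets over all stages, and $f_j:D\to\mathbb R$ the common extension of the $j$-th functions. For $x\in D_l$ and $n>l$ we have

$$\|\mathcal S_nx\|\le\theta_2\cdots\theta_n(1+\|\mathcal S_lx\|).$$

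By the third step, each $x\in D$ therefore satisfies

$$(x,\mathcal S_nx)\in G_1\cap\dots\cap G_n\quad\text{for all sufficiently large }n.\tag{3.3}$$

Extend $f_j$ to $X$ by

$$f_j(y)=\sup\{f_j(x)+\langle p,y-x\rangle:(x,p)\in G_j\}.$$

By (3.1) and (3.3), this formula leaves the values on $D$ unchanged. Hence $f_j$ is proper, lsc and convex, and $G_j\subset\operatorname{gph}\partial f_j$.

*Proof of (i).* Any two pairs $(x,p),(x',p')\in G_j$ belong to a common stage. With the constant $m$ of that stage, (3.1) gives

$$\langle p-p',x-x'\rangle\ge2m\|x-x'\|^2.$$

Together with Lemma 2, this shows that for each $p\in X$ there is exactly one point $T_jp$ with $(T_jp,p)\in G_j$. For $n\ge\max\{j,2\}$, all such pairs with $\|p\|\le n$ belong to stage $n$. On this ball, $T_j$ is therefore Lipschitz continuous and takes its values in $D_n$.

Let $p\in\partial f_j(x)$. The monotonicity of $\partial f_j$ yields

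$$\langle v,T_j(p+tv)-x\rangle\ge0\quad\forall v\in X,\ t>0.$$

Letting $t\downarrow0$, we obtain $x=T_jp$. Thus $\operatorname{gph}\partial f_j=G_j$, and (i) follows from (3.3).

*Proof of (ii).* Since $T_jp\in D$, condition (C2) gives, for the conjugate functions,

$$f_j^*(p)=\langle p,T_jp\rangle-f_j(T_jp)\le f_i^*(p)+c_i+c_j.$$

Conjugating again, we find $f_i\le f_j+c_i+c_j$ on $X$ for all $i,j$. This proves the assertions about effective domains and differences.

The function $f_j$ attains its minimum at $T_j0$. For $n\ge\max\{j,2\}$ and $\|p\|\le n$,

$$f_j(y)\ge f_j(T_jp)+\langle p,y-T_jp\rangle\ge\min f_j+\min_{x\in D_n}\langle p,y-x\rangle.$$

Taking the supremum over these $p$ gives

$$f_j(y)\ge\min f_j+n\operatorname{dist}(y,\operatorname{conv}D_n).$$

The sets $\operatorname{conv}D_n$ are compact and $n$ is arbitrarily large. Hence each sublevel set is totally bounded. Being closed, it is compact.

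*Proof of (iii).* Let $\{(z_i,a_i)\}_{i\ge1}$ be dense in $\operatorname{gph}\partial f$. For every $N$, the triples $(z_i,a_i,f(z_i))$, $i\le N$, form a sample. By construction, there are indices $n_1<n_2<\cdots$ such that $G_{n_N}$ contains pairs $(x_i,p_i)$, depending on $N$, with

$$\|x_i-z_i\|\le2/N,\qquad\|p_i-a_i\|\le2/N\qquad(i\le N).$$

Since $\operatorname{prox}_{f_{n_N}}(x_i+p_i)=x_i$ and $\operatorname{prox}_f(z_i+a_i)=z_i$, non-expansiveness gives

$$\|\operatorname{prox}_{f_{n_N}}(z_i+a_i)-\operatorname{prox}_f(z_i+a_i)\|\le6/N\qquad(i\le N).$$

The points $z_i+a_i$ are dense in $X$, because $I+\partial f$ is surjective. This proves (iii).

Applying (iii) to indicator functions of single points, we see that

$$\{\operatorname{prox}_{f_j}(0):j\ge1\}\ \text{ is dense in }X.\tag{3.4}$$

These points belong to $D$, so $D$ is dense as well. □

REMARK 1. One might try to prove that $f_i-f_j$ is constant by integrating a common subgradient along curves in $D$. The construction shows why this fails. The difference is constant on each piece added in Lemma 2, but it can jump where that piece meets the earlier set. Lower semicontinuity permits such jumps, and the common subgradients are unbounded near them.

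We turn to sections that do determine the operator. For a non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$, consider the bound

$$\|\mathcal Sx-\mathcal Q^0x\|\le\varphi(\|\mathcal Q^0x\|)\quad\forall x\in D(\mathcal Q).\tag{3.5}$$

The next lemma collects variants of classical arguments for monotone operators.

LEMMA 3. *Let $\mathcal S$ be a section of a maximal monotone operator $\mathcal Q$, and let $(u,p)$ be related to $\mathcal S$. Then $p\in\mathcal Q(u)$ in each of the following cases:*

(a) *$u\in\overline{D(\mathcal Q)}$, and $\dim X<\infty$ or $\operatorname{int}D(\mathcal Q)\ne\emptyset$;*

(b) *$u\in D(\mathcal Q)$ and $D(\mathcal Q)$ is convex;*

(c) *$u\in D(\mathcal Q)$ and (3.5) holds for some non-decreasing $\varphi$.*

*Proof.* In cases (a) and (b), let $b\in\mathcal Q(y)$ and $z=(u+y)/2$. There is a point $w$ such that $z_t=z+t(w-z)\in D(\mathcal Q)$ for $0<t\le1$. In case (a) take a (relative) interior point of the domain, and in case (b) take $w=z$.

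Add the inequalities $\langle\mathcal Sz_t-p,z_t-u\rangle\ge0$ and $\langle\mathcal Sz_t-b,z_t-y\rangle\ge0$. Using monotonicity between $z_t$ and $w$, we obtain

$$\langle p,z_t-u\rangle+\langle b,z_t-y\rangle\le2t\langle\mathcal Sz_t,w-z\rangle\le2t\langle\mathcal Sw,w-z\rangle.$$

As $t\downarrow0$, this gives $\langle b-p,y-u\rangle\ge0$. Maximality implies $p\in\mathcal Q(u)$.

In case (c), let $v_\lambda=(\mathcal Q-p)_\lambda u$ and $x_\lambda=u-\lambda v_\lambda$, so that $p+v_\lambda\in\mathcal Q(x_\lambda)$. As $\lambda\downarrow0$, we have $v_\lambda\to v:=(\mathcal Q-p)^0u$ and $x_\lambda\to u$. Hence $\mathcal Q^0x_\lambda$ stays bounded, and by (3.5) so does $\mathcal Sx_\lambda$.

Along a sequence $\lambda\downarrow0$, the vectors $\mathcal Sx_\lambda$ converge weakly to some $s\in\mathcal Q(u)$. Inequality (2.1) gives $\langle s-p,v\rangle\le0$, whereas (2.2), applied to $\mathcal Q-p$, gives $\langle s-p,v\rangle\ge\|v\|^2$. Thus $v=0$, which means $p\in\mathcal Q(u)$. □

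REMARK 2. Case (b) shows that local hemi-boundedness is not needed in [8, Lemma 1]. By Theorem 1, convexity of the domain cannot then be dropped as well. Indeed, if $\partial f_j\ne\partial f_1$, some pair in the graph of $\partial f_j$ does not belong to the graph of $\partial f_1$. Its first component lies in $D$, and it is related to a common section.

By case (c), any bound (3.5) determines $\mathcal Q$ among maximal monotone operators with the same domain. Limits of iterates, however, are usually known only to lie in the closure of the domain. There the growth of $\varphi$ matters.

THEOREM 2. *Let $\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing.*

(i) *If*
$$\int_1^\infty\frac{\varphi(r)^2}{r^3}\,dr<\infty,\tag{3.6}$$
*then, for every maximal monotone operator in a Hilbert space, every section satisfying (3.5) is principal.*

(ii) *If (3.6) fails, let $\mathcal Q=\partial f$ with $f(x)=\sum_{i\ge1}2^i|x_i|$ on $\ell^2$. Then $\mathcal Q$ has a section $\mathcal S$ which satisfies (3.5) and is not principal. Moreover, $\mathcal S0=0$, and there is a unit vector $u$ with $\langle\mathcal Sx,u\rangle\le0$ for all $x\in D(\mathcal Q)$.*

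*Proof.* Since $\varphi$ is non-decreasing, (3.6) is equivalent to

$$\sum_{j\ge1}4^{-j}\varphi(2^j)^2<\infty,\tag{3.7}$$

and it implies $\varphi(r)/r\to0$ as $r\to\infty$.

(i) Let $(u,p)$ be related to $\mathcal S$, with $u\in\overline{D(\mathcal Q)}$. By Lemma 3(c), it suffices to show that $u\in D(\mathcal Q)$. Suppose the contrary, and put

$$x_k=J_{2^{-k}}u,\qquad a_k=2^k(u-x_k)\in\mathcal Q(x_k),\qquad b_k=\mathcal Q^0x_k,$$

$$R_k=\|a_k\|,\qquad r_k=\|b_k\|,\qquad\gamma_k=r_k^2/R_k^2.$$

Then $x_k\to u$, $0<R_k\to\infty$ and $r_k\le R_k$.

The function $\Phi=\varphi+\|p\|+1$ also satisfies (3.6). By (2.1) we have $\langle\mathcal Sx_k-p,a_k\rangle\le0$. Together with (2.2) and (3.5), this gives

$$r_k^2\le\langle b_k,a_k\rangle\le\langle b_k-\mathcal Sx_k+p,a_k\rangle\le\Phi(r_k)R_k.\tag{3.8}$$

In particular, $\gamma_k\le\Phi(R_k)/R_k\to0$.

We next compare successive resolvents, by an estimate of the kind used in nonlinear interpolation theory [3]. Let $\mu=2^{1-k}$ and $d=x_{k-1}-x_k$. Monotonicity gives $\langle a_{k-1},d\rangle\ge\langle b_k,d\rangle$. Since $u-x_k=\mu a_{k-1}+d$,

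$$\|u-x_k\|^2\ge\|u-x_{k-1}\|^2+2\mu\langle b_k,d\rangle+\|d\|^2\ge\|u-x_{k-1}\|^2-\mu^2r_k^2.$$

Equivalently,

$$\|u-x_{k-1}\|^2\le(1+4\gamma_k)\|u-x_k\|^2.\tag{3.9}$$

This says that $4R_{k-1}^2\le(1+4\gamma_k)R_k^2$. Hence $R_k^2\ge2R_{k-1}^2$ for all $k\ge k_0$, with a suitable $k_0$, and

$$\sum_{k\ge k_0,\ R_k\ge T}R_k^{-2}\le2T^{-2}\quad\forall T>0.\tag{3.10}$$

We claim that $\sum_{k\ge k_0}\gamma_k<\infty$. By (3.10), the indices with $r_k\le1$ make a finite contribution. If $2^{j-1}<r_k\le2^j$ with $j\ge1$, then (3.8) yields $R_k\ge4^{j-1}/\Phi(2^j)$. For fixed $j$, these indices contribute at most

$$4^j\cdot2\cdot16^{1-j}\Phi(2^j)^2=32\cdot4^{-j}\Phi(2^j)^2.$$

The claim follows from (3.7) for $\Phi$.

Iterating (3.9), we now obtain

$$\|u-x_0\|^2\le\|u-x_n\|^2\prod_{k\ge1}(1+4\gamma_k)\to0\qquad(n\to\infty).$$

Thus $u=x_0\in D(\mathcal Q)$, a contradiction.

(ii) Replacing $\varphi(r)$ by $\min\{\varphi(r),r\}$ preserves the divergence of the integral. Indeed, either the two functions agree for large $r$, or $\varphi(r)\ge r$ for arbitrarily large $r$. In the latter case each corresponding interval $[r,2r]$ contributes at least $3/8$. We may therefore assume $\varphi(r)\le r$.

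Put $\varphi_0=0$ and, for $i\ge1$,

$$\varphi_i=\varphi(2^i),\qquad d_i=2^{-i-1}(\varphi_i-\varphi_{i-1})\ge0.$$

Then $2^{-N}\varphi_N=\sum_{i\le N}2^{i+1-N}d_i$. If $\{d_i\}$ were square summable, Young's convolution inequality would give (3.7). Hence $\sum_id_i^2=\infty$.

Define

$$\tau_0=1,\qquad\tau_i=\tau_{i-1}(1+d_i^2)^{-1/2},\qquad u_i=d_i\tau_i.$$

Then $\tau_i\to0$ and $u_i^2=\tau_{i-1}^2-\tau_i^2$. Thus $u=(u_i)$ is a unit vector. Its tail $u^{>N}$, obtained by setting the first $N$ coordinates to zero, has norm $\tau_N$. From $\tau_{i-1}\le\tau_i+u_i$ we get

$$\varphi_i\tau_i-\varphi_{i-1}\tau_{i-1}\ge(2^{i+1}-\varphi_{i-1})u_i\ge2^iu_i,$$

and summation gives

$$\sum_{i\le N}2^iu_i\le\varphi_N\tau_N.\tag{3.11}$$

The set $\mathcal Q(x)$ consists of those $q\in\ell^2$ for which $|q_i|\le2^i$ for all $i$ and $q_i=2^i\operatorname{sign}x_i$ whenever $x_i\ne0$. Hence $D(\mathcal Q)$ is the dense subspace of finitely supported sequences, and $\mathcal Q^0x=(2^i\operatorname{sign}x_i)_i$, with $\operatorname{sign}0=0$.

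For $x\in D(\mathcal Q)$, let $N$ be the largest index with $x_N\ne0$, and let $N=0$ if $x=0$. Set

$$\mathcal Sx=\mathcal Q^0x-\frac{\varphi_N}{\tau_N}\,u^{>N}.$$

The correction is supported on the indices $i>N$ and has norm $\varphi_N\le2^N$, so $\mathcal Sx\in\mathcal Q(x)$. We have $\mathcal S0=0$, and $\|\mathcal Q^0x\|\ge2^N$ for $x\neq0$. Therefore (3.5) holds.

By (3.11), $\langle\mathcal Sx,u\rangle\le0$, while $\langle\mathcal Sx,x\rangle=f(x)\ge0$. Thus $(u,0)$ is related to $\mathcal S$. But $0\notin\mathcal Q(u)$, since the only minimizer of $f$ is $0$. □

REMARK 3. For $\varphi(r)=r(\log(e+r))^{-\beta}$ with $0\le\beta\le1$, condition (3.6) holds exactly when $\beta>1/2$. In particular, a section with $\|\mathcal Sx\|/\|\mathcal Q^0x\|\to1$ as $\|\mathcal Q^0x\|\to\infty$ need not be principal. On the other hand, if $\operatorname{diam}\mathcal Q(x)\le\varphi(\|\mathcal Q^0x\|)$ on $D(\mathcal Q)$ and (3.6) holds, then every section is principal, whatever the shape of the domain.

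## 4. Applications

### 4.1. LIMIT POINTS OF THE PAP-METHOD

The analysis in [8] has two parts. Lemma 2 there gives conditions under which $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\to0$; these involve neither convexity of the domain nor hemi-boundedness. The second part identifies the weak limit points, and for this the relevant property is that the section be principal.

THEOREM 3.

(i) *Let Assumption 1 hold with a principal section $\mathcal S$, for instance one satisfying (3.5) and (3.6). If $\{x^k\}$ is generated by $(P^k)$ and $\|x^{k+1}-x^k\|\to0$, then the limit of every weakly convergent subsequence solves $(P)$.*

(ii) *Conversely, let $\mathcal Q$ be maximal monotone with dense domain, and let $\mathcal S$ be a section which is not principal. Then there are $\mathcal F$, $\Omega^k$ and $\mathcal Q^k$ satisfying Assumption 1 with this section, for which the method is stationary at a point that does not solve $(P)$.*

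*Proof.* (i) Let a subsequence converge weakly to $\bar x\in K$, and let $w\in D(\mathcal Q)$. Insert $x=w^k$ from (1.1) into $(P^k)$. By the monotonicity of $\mathcal Q^k$,

$$\langle\mathcal F(x^k)+\mathcal Q^k(w^k)+\Omega^k(x^{k+1})-\Omega^k(x^k),w^k-x^{k+1}\rangle\ge0.$$

Along the subsequence, the first factor converges in norm to $\mathcal F(\bar x)+\mathcal Sw$, and the second converges weakly to $w-\bar x$. Hence $(\bar x,-\mathcal F(\bar x))$ is related to $\mathcal S$, so $-\mathcal F(\bar x)\in\mathcal Q(\bar x)$.

(ii) Let $(u,p)$ be related to $\mathcal S$ with $p\notin\mathcal Q(u)$. By Zorn's lemma, the monotone set $\operatorname{gph}(\mathcal S-p)\cup\{(u,0)\}$ has a maximal monotone extension $\mathcal B$. Take $\lambda_k\downarrow0$ and

$$\mathcal F\equiv-p,\qquad\Omega^k=I,\qquad\mathcal Q^k=p+\mathcal B_{\lambda_k}.$$

By (2.3), condition (1.1) holds with $w^k=w+\lambda_k(\mathcal Sw-p)$, and $\mathcal Q^k(u)=p$. Thus $x^k\equiv u$ solves all problems $(P^k)$. Since $K=X$, the point $u$ does not solve $(P)$. □

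### 4.2. CONSISTENT SCHEMES WITH WRONG LIMITS

Let $X=K=\ell^2$, $\mathcal F=0$ and $\Omega^k=I$. Then $(P)$ is the inclusion $0\in\mathcal Q(x)$, and $(P^k)$ is the proximal step $x^{k+1}=(I+\mathcal Q^k)^{-1}x^k$.

THEOREM 4.

(i) *There are a strongly monotone subdifferential $\mathcal Q$ and a set $Z\subset D(\mathcal Q)$, dense in $\ell^2$, with the following property. For each $\bar x\in Z$ there are Lipschitz continuous gradients $\mathcal Q^k$, strongly monotone with modulus $1$ and consistent with a section of $\mathcal Q$, such that $x^k\to\bar x$ from every starting point.*

(ii) *Let $\mathcal Q$, $\mathcal S$ and $u$ be as in Theorem 2(ii), so that $0$ is the only solution of $(P)$. There are monotone, Lipschitz continuous gradients $\mathcal Q^k$, consistent with $\mathcal S$ and satisfying $\mathcal Q^k(0)=0$, such that the following holds. From every starting point at distance less than $1$ from $u$, the iterates are bounded and $0$ is not a weak limit point.*

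*Proof.* Let $\lambda_k=2^{-k}$.

(i) With the functions of Theorem 1, put $\mathcal Q=I+\partial f_1$, and let $Z$ be the set in (3.4). Given $\bar x=\operatorname{prox}_{f_j}(0)$, define

$$\mathcal Q^k=I+(\partial f_j)_{\lambda_k}.$$

For $w\in D$, choose $s\in\partial f_1(w)\cap\partial f_j(w)$ and let $w^k=w+\lambda_ks$. By (2.3),

$$\mathcal Q^k(w^k)=w^k+s\to w+s\in\mathcal Q(w),$$

which is (1.1).

Since $-\bar x\in\partial f_j(\bar x)$, formula (2.3) also gives $(I+\mathcal Q^k)((1-\lambda_k)\bar x)=(1-2\lambda_k)\bar x$. The map $(I+\mathcal Q^k)^{-1}$ has Lipschitz constant $1/2$. Hence

$$\|x^{k+1}-\bar x\|\le\tfrac12\|x^k-\bar x\|+2\lambda_k\|\bar x\|,$$

and $x^k\to\bar x$.

(ii) Let $g(y)=\sup_{x\in D(\mathcal Q)}\langle\mathcal Sx,y\rangle$. This function is lsc and convex, with $0\le g\le f$ and $g(0)=g(u)=0$. For $x\in D(\mathcal Q)$ we have $g(x)=f(x)=\langle\mathcal Sx,x\rangle$, so $\mathcal Sx\in\partial g(x)$.

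By (2.3), the operators $\mathcal Q^k=(\partial g)_{\lambda_k}$ are consistent with $\mathcal S$ and vanish at $0$ and at $u$. Thus $\|x^k-u\|$ is non-increasing. The iterates remain in a closed ball about $u$ that does not contain $0$. □

The schemes in (i) are only asserted to satisfy (1.1), and not the additional condition in [8, Assumption 2(ix)] on the approximation of a solution. The scheme in (ii) does satisfy that condition, since it reproduces the solution exactly. Its operator $\mathcal Q$ has a convex domain but is not locally hemi-bounded.

### 4.3. INTEGRATION OF SUBDIFFERENTIALS IN BANACH SPACES

Rockafellar's theorem [15] states that two proper lsc convex functions on a Banach space with the same subdifferential differ by a constant. Its analogue for one common subgradient at each point characterizes finite dimension.

COROLLARY 1. *For a real Banach space $Y$, the following are equivalent:*

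(a) *$\dim Y<\infty$;*

(b) *any two proper lsc convex functions $g,h$ on $Y$ with*
$$D(\partial g)=D(\partial h),\qquad\partial g(y)\cap\partial h(y)\ne\emptyset\quad\forall y\in D(\partial g)$$
*differ by a constant.*

*If $\dim Y=\infty$, then (b) fails for two functions with the same effective domain, compact sublevel sets and different unique minimizers.*

*Proof.* If $\dim Y<\infty$, equip $Y$ with an inner product. Every pair in the graph of $\partial h$ is related to a common section, so Lemma 3(a) gives $\partial h\subset\partial g$. By symmetry the subdifferentials coincide, and (b) follows from Rockafellar's theorem.

Let $\dim Y=\infty$, and use the notation of the proof of Theorem 1. The linear span $V$ of all sets $D_n\cup\mathcal S_n(D_n)$ is dense in $X$ and has countable dimension. It is therefore the linear span of an orthonormal basis $\{v_n\}$ of $X$.

The functions $h_j=f_j+\frac12\|\cdot\|^2$ have a common effective domain, compact sublevel sets, and $D(\partial h_j)=D$. By (3.3), any two of them have a common subgradient in $V$ at each point of $D$. By (3.4), two of them have different unique minimizers.

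Choose a biorthogonal sequence $(y_n,y_n^*)$ in $Y\times Y^*$ with $\|y_n\|=2^{-n}$, and put

$$Tx=\sum_n\langle x,v_n\rangle y_n.$$

The operator $T:X\to Y$ is bounded and injective. Since $T^*y_n^*=v_n$, the range of $T^*$ contains $V$.

Define $g_j(Tx)=h_j(x)$, and let $g_j=+\infty$ outside $T(X)$. These functions are proper and convex. Their sublevel sets are compact, so they are lsc. Moreover,

$$y^*\in\partial g_j(Tx)\iff T^*y^*\in\partial h_j(x).$$

Hence every $\partial g_j$ has domain $T(D)$, and any two of them intersect at each point of this set. Two of the functions $g_j$ have different unique minimizers, so they do not differ by a constant. □

## Appendix

*Proof of Lemma 2.* Let $E$ be a finite-dimensional subspace containing $D\cup\mathcal S(D)$, and let $C=\operatorname{conv}D$, which is compact. Increasing $R$, we may assume that $\|p\|\le R$ for all pairs $(x,p)$ in $G_1,\dots,G_n$. Put $\kappa_j=0$ and $\kappa_i=c_i+c_j$ for $i\ne j$. Then $|f_i-f_j|\le\kappa_i$ on $D$.

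*Extension to the convex hull.* For $z\in C$, let

$$g(z)=\sup\big\{f_i(x)-\kappa_i+\langle p,z-x\rangle+m\|z-x\|^2:\ i\le n,\ (x,p)\in G_i\cup\operatorname{gph}\mathcal S\big\}.\tag{A.1}$$

Each function of $z$ under the supremum is convex. By (3.1), it is at most $f_i-\kappa_i\le f_j$ on $D$, and hence at most $\sup_Df_j$ on $C$. Thus $g$ is bounded and lsc on $C$, and $g-m\|\cdot\|^2$ is convex. Taking $i=j$ and $(x,p)=(z,\mathcal Sz)$ shows that $g=f_j$ on $D$.

*Lifting.* Since $D$ is closed, there is a $C^\infty$-function $\rho:E\to[0,\infty)$ whose zero set is exactly $D$. Take orthonormal vectors $e,e'$ orthogonal to $E$, and set

$$E'=E+\operatorname{span}\{e,e'\},\qquad\psi(z)=\delta\big(\rho(z)e+\rho(z)^2e'\big),\qquad\hat z=z+\psi(z).$$

Choose $\delta>0$ so small that, on $C$, the map $\psi$ has Lipschitz constant $1$ and its derivative has Lipschitz constant $m/R$.

The map $z\mapsto\hat z$ is injective. It fixes the points of $D$, and $\hat z\notin E$ for $z\notin D$. Both $\psi$ and its derivative vanish on $D$. Therefore

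$$\|\hat y-\hat z\|^2\le2\|y-z\|^2,\qquad\|\psi(y)\|\le\frac m{2R}\|y-x\|^2\qquad(y,z\in C,\ x\in D).\tag{A.2}$$

*The new pairs.* Let $p\in X$ with $\|p\|\le R$. The gradient of $\langle p,\psi(\cdot)\rangle$ has Lipschitz constant $m$ on $C$. Hence the lsc function $z\mapsto g(z)-\langle p,\hat z\rangle$ remains convex after subtraction of $\frac m2\|z\|^2$. It has a unique minimizer $z(p)$ on $C$, and its value at $y\in C$ exceeds the minimum by at least $\frac m2\|y-z(p)\|^2$. By (A.2),

$$g(y)\ge g(z)+\langle p,\hat y-\hat z\rangle+\frac m4\|\hat y-\hat z\|^2\quad\text{for }z=z(p),\ y\in C.\tag{A.3}$$

Write $x(p)$ for the lift of $z(p)$. Adding two inequalities (A.3) shows that $p\mapsto x(p)$ is Lipschitz continuous. Moreover, $x(p)$ depends only on the orthogonal projection of $p$ onto $E'$. Consequently,

$$D'=D\cup\{x(p):\|p\|\le R\}$$

is a compact subset of $E'$. Put

$$G_j'=G_j\cup\{(x(p),p):\|p\|\le R\},\qquad G_i'=G_i\quad(i\ne j),$$

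and extend the functions by

$$f_i'(\hat z)=g(z)+\kappa_i\quad\text{for }\hat z\in D'\setminus D.$$

All these sets and functions are bounded. Condition (C2) is preserved because $|\kappa_i-\kappa_l|\le c_i+c_l$.

We verify (C3) with $m'=m/4$. Since $f_j'(\hat z)=g(z)$ on all of $D'$, inequality (A.3) gives (3.1) for the new pairs in $G_j'$.

*The old pairs.* Let $(x,p)\in G_i\cup\operatorname{gph}\mathcal S$. Only test points $\hat y\in D'\setminus D$ need attention. We have

$$\langle p,\psi(y)\rangle\le\frac m2\|y-x\|^2.$$

For $(x,p)\in G_i$ this follows from (A.2). For $p=\mathcal Sx$ the left-hand side vanishes, because $\mathcal Sx\in E$. Now (A.1) and (A.2) yield

$$f_i'(\hat y)\ge f_i(x)+\langle p,y-x\rangle+m\|y-x\|^2\ge f_i(x)+\langle p,\hat y-x\rangle+\frac m4\|\hat y-x\|^2.$$

*The common section.* Set $\mathcal S'=\mathcal S$ on $D$, so that (3.2) holds with $\theta=1$. For $\hat z\in D'\setminus D$, choose $p\in E'$ with $\|p\|\le R$ and $z=z(p)$. Since $\rho(z)>0$, we can define

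$$\nu=\frac{2\rho(z)e-e'}{\delta\rho(z)^2},\qquad\mathcal S'\hat z=p+2\kappa\nu,\qquad\text{where }\kappa=\max_i\kappa_i.$$

Then $\mathcal S'\hat z\in E'$, so (C1) holds. For $y\in C$, a direct calculation gives

$$\langle\nu,\hat y-\hat z\rangle=-\frac{(\rho(y)-\rho(z))^2}{\rho(z)^2}.\tag{A.4}$$

This number is always non-positive, and it equals $-1$ for $y\in D$.

If $\hat y\in D'\setminus D$, then $f_i'(\hat y)-f_i'(\hat z)=g(y)-g(z)$. If $\hat y=y\in D$, then $f_i'(\hat y)-f_i'(\hat z)\ge g(y)-g(z)-2\kappa_i$. In both cases, (A.4) and (A.3) give

$$\begin{aligned}f_i'(\hat y)-f_i'(\hat z)&\ge g(y)-g(z)+2\kappa\langle\nu,\hat y-\hat z\rangle\\&\ge\langle\mathcal S'\hat z,\hat y-\hat z\rangle+\frac m4\|\hat y-\hat z\|^2\end{aligned}$$

for every $i\le n$. This completes the verification of (C3). □
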